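# Empirical likelihood inference for abundance from sparse one-inflated capture–recapture data

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of hidden populations often record very few recaptures. Under zero-truncated one-inflated binomial and Poisson regression models, Liu et al. (2022) proved that the maximum empirical likelihood (EL) estimator of the abundance $N$ is asymptotically normal and that the EL ratio is asymptotically chi-square. Their theorem fixes the capture probabilities and keeps the weight $w$ of the uninflated component inside $(0,1)$. In this paper, we allow the capture rate $\epsilon$ to vanish and $w$ to move freely in $(0,1]$. For bounded covariates, we show that both limits hold uniformly when $Nw\epsilon^4\to\infty$ and $w$ is many standard errors from one, and we find the limits near $w=1$. The exponent four is sharp: when $Nw\epsilon^4$ is bounded, the EL ratio interval can undercover although the estimator is consistent. We also construct a score statistic that agrees with the EL ratio in the regular case and keeps its chi-square limit, for every $w$, as soon as $Nw\epsilon^3\to\infty$. Below that threshold no estimator of $N$ is uniformly consistent.

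## 1 Introduction

In a capture–recapture study, most of the information about abundance comes from individuals who are seen again, and there may be few of them. Of the 274 Bangkok drug users analysed by Liu et al. (2022), 13 were recorded more than once and 3 more than twice. Such data also tend to contain more single captures than a standard count model allows (Godwin and Böhning, 2017).

Liu et al. (2017, 2018) used EL (Owen, 1988) to build a full likelihood for abundance with individual covariates. Liu et al. (2022) added one-inflation. Their Theorem 2 gives the asymptotic normality of the maximum EL estimator and the $\chi^2_1$ limit of the EL ratio. Related work adds a penalty to stabilize the estimator at low capture probabilities (Liu, Li and Liu, 2023) and allows missing covariates (Liu et al., 2024). Berchenko (2026) studies a sparse detection boundary in a different setting, that of depletion models.

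The theory for one-inflated models leaves two gaps. First, it holds the parameters fixed, so it does not say how many recaptures the chi-square approximation needs. Second, it excludes the case of no inflation, and it assumes that a certain matrix is positive definite.

We make three contributions. Let $m_k=Nw\epsilon^k$, which for $k\ge2$ is the order of the expected number of individuals captured $k$ times. First, we extend Theorem 2 of Liu et al. (2022) to all parameter sequences with $m_4\to\infty$. The result concerns the global maximizer, includes $w=1$, and needs no assumption on an information matrix. Second, we show that $m_4\to\infty$ cannot be weakened to any fixed lower bound on $m_4$. Third, we give a statistic that is asymptotically $\chi_1^2$ whenever $m_3\to\infty$, the threshold for uniformly consistent estimation. For $w$ bounded away from zero, the two thresholds are $\epsilon\gg N^{-1/4}$ and $\epsilon\gg N^{-1/3}$.

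Several ideas come from earlier work. The comparison of full and conditional likelihoods goes back to Sanathanan (1972), and the separation of single from repeated captures follows Böhning and van der Heijden (2019). Our boundary law is of the type found by Chernoff (1954) and Self and Liang (1987); Cox (2024) discusses its effect on coverage. The failure at bounded $m_4$ is a curvature effect in the sense of Efron (1975) and Andrews and Mikusheva (2016). The score statistic is a $C(\alpha)$ statistic (Neyman, 1959). For related constructions near a boundary, see Ketz (2018), Ekvall and Bottai (2022) and Shedden and Ekvall (2026).

Section 2 presents the model, the limit theorem and its sharpness. Section 3 treats sparser data, and Section 4 is a discussion. The proofs are in the Supporting Information that follows.

## 2 Empirical likelihood inference under sparse zero-truncated one-inflated regression models

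### 2.1 Model and data

A closed population has $N$ members with independent and identically distributed covariates and capture counts $(X,Y)$. Write $X=(1,Z^\top)^\top\in\mathbb R^p$, $\beta=(b,\gamma^\top)^\top$ and $\eta=\beta^\top x$. Given $X=x$, the mass function of $Y$ is
$$
h(y,x;\theta)=wf(y;\eta)+(1-w)1(y=1),\qquad f(y;\eta)=\frac{a_ye^{y\eta}}{G(\eta)},\qquad G(\eta)=\sum_{y\ge0}a_ye^{y\eta}.
$$
Here $a_y=1/y!$ in the Poisson model and $a_y=\binom Ky$ in the binomial model. We take $\theta=(\beta,\kappa)$ with $\kappa=(1-w)/w\ge0$. The data are the $n$ pairs $(x_i,y_i)$ with $y_i\ge1$.

A subscript 0 marks true values, and $\epsilon=e^{b_0}$ is the capture rate. The values $\beta_0,w_0$ and the law of $Z$ may all change with $N_0$, subject to one condition.

**Condition (C).** The dimension $p$ is fixed, and $K\ge3$ is fixed in the binomial model. For a constant $C_0$, we have $\|Z\|\le C_0$, $\operatorname{Var}(Z)\succeq C_0^{-1}\mathrm{Id}$, $\|\gamma_0\|\le C_0$ and $\epsilon\le C_0$.

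There is no lower bound on $\epsilon$, and $w_0\in(0,1]$ is arbitrary. Put
$$m_k=N_0w_0\epsilon^k,\qquad\text{so that}\qquad m_4=m_3^2/m_2 .$$

### 2.2 Abundance estimation

Let $q=h(0,x;\theta)$ and $\alpha=\operatorname{pr}(Y=0)$. The log-EL of Liu et al. (2022) is
$$
\log\binom Nn+(N-n)\log\alpha+\sum_{i=1}^n\log\{h(y_i,x_i;\theta)p_i\},\qquad \alpha=\sum_{i=1}^np_iq_i,
$$
where $(p_i)$ is a probability vector. Let $\ell(N,\theta)$ be its maximum over $(p_i)$. Let $(\widehat N,\widehat\theta)$ maximize $\ell$ over all real $N\ge n$, $\beta\in\mathbb R^p$ and $\kappa\ge0$. The EL ratio is
$$R(N)=2\{\ell(\widehat N,\widehat\theta)-\sup_\theta\ell(N,\theta)\}.$$

With $G_2(\eta)=\sum_{y\ge2}a_ye^{y\eta}$, define
$$
\rho=\frac{a_1e^\eta+\kappa G}{G_2},\qquad \pi=\frac1{1+\rho},\qquad r=\frac q{1-q}=\frac{\pi}{G_2}.
$$
Thus $\pi$ is the probability that a captured individual is recaptured. The conditional log-likelihood is $L=L_1+L_2$, where
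$$
L_1(\theta)=\sum_{y_i\ge2}\log\pi_i+\sum_{y_i=1}\log(1-\pi_i),\qquad
L_2(\beta)=\sum_{y_i\ge2}\log\frac{a_{y_i}e^{y_i\eta_i}}{G_2(\eta_i)} .
$$
Let $M=N-n$ be the number of unseen individuals. Its Horvitz–Thompson estimator at $\theta$ is $H(\theta)=\sum_ir_i$. Also put $V(\theta)=\sum_ir_i(1+r_i)$.

**Proposition 1.** *Up to a term depending only on the data,*
$$\ell(N,\theta)=L(\theta)-J(M,\theta)+B(M),$$
*where*
$$J(M,\theta)=\sup_s\Big[Ms+\sum_{i=1}^n\log\{1-(e^s-1)r_i\}\Big],\qquad B(M)=\omega(M+n)-\omega(M),$$
*and $\omega(x)=\log\Gamma(x+1)-x\log x+x$. Moreover $J\ge0$, with equality at $M=H(\theta)$.*

### 2.3 Asymptotic property

A dot denotes a derivative in $\theta$. At the true value, define
$$
\mathcal I=N_0^{-1}\operatorname{Var}\dot L,\qquad g=\mathbb E\frac{\dot q}{1-q},\qquad \varphi=\mathbb E\frac1{1-q},\qquad \sigma^2=\varphi-1+g^\top\mathcal I^{-1}g .
$$
This $\sigma^2$ is the variance in Theorem 2(b) of Liu et al. (2022). With $\sigma_\kappa^2=(\mathcal I^{-1})_{\kappa\kappa}$, let
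$$
\zeta_1=\frac{H(\theta_0)-M_0+g^\top\mathcal I^{-1}\dot L(\theta_0)}{\sigma\sqrt{N_0}},\qquad
\zeta_\kappa=\frac{\{\mathcal I^{-1}\dot L(\theta_0)\}_\kappa}{\sigma_\kappa\sqrt{N_0}},\qquad
\delta=\frac{\kappa_0\sqrt{N_0}}{\sigma_\kappa}.
$$
So $\delta$ is the distance to the boundary $w=1$ in standard errors. Let $\nu$ be the correlation of $\zeta_1$ and $\zeta_\kappa$, and put $\zeta_2=(\zeta_\kappa-\nu\zeta_1)/\sqrt{1-\nu^2}$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Theorem 1.** *Suppose that (C) holds and $m_4\to\infty$. Then $\mathcal I$ is positive definite, $|\nu|<1$, and $(\zeta_1,\zeta_2)\xrightarrow{d}\mathrm N(0,\mathrm{Id})$. With probability tending to one $\ell$ attains its supremum, and every maximizer satisfies the following.*

*(a) If $\delta\to\infty$, then*
$$(N_0\mathcal I)^{1/2}(\widehat\theta-\theta_0)=(N_0\mathcal I)^{-1/2}\dot L(\theta_0)+o_P(1)\xrightarrow{d}\mathrm N(0,\mathrm{Id}).$$

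*(b) $(\widehat N-N_0)/(\sigma\sqrt{N_0})=\zeta_1+\nu(\zeta_\kappa+\delta)^-+o_P(1)$.*

*(c) $R(N_0)=\zeta_1^2+\{(\zeta_2+\delta/\sqrt{1-\nu^2})^-\}^2-\{(\zeta_\kappa+\delta)^-\}^2+o_P(1)$.*

*In particular, if also $N_0\epsilon(1-w_0)^2\to\infty$, then $\delta\to\infty$, and*
$$\frac{\widehat N-N_0}{\sigma\sqrt{N_0}}\xrightarrow{d}\mathrm N(0,1),\qquad R(N_0)\xrightarrow{d}\chi_1^2 .$$

Because the theorem holds along every admissible sequence, it is uniform over the parameters and covariate laws in (C) with $m_4\ge\mu_{N_0}$, for any $\mu_{N_0}\to\infty$.

**Remark 1.** Fixed parameters with $0<w_0<1$ satisfy both growth conditions. The proof also gives $\widehat\alpha=(1-n/\widehat N)\{1+O_P(m_0^{-1})\}$, so the joint normality of $(\widehat N,\widehat\beta,\widehat w,\widehat\alpha)$ follows in that case. Under (C), this recovers Theorem 2 of Liu et al. (2022) without their assumption on the matrix $\mathbf W$. It also covers $\gamma_0=0$, where $\mathbf W$ is undefined because its ingredient $\mathrm V_{55}$ vanishes.

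### 2.4 Sharpness of the threshold

When recaptures are rare, $\rho$ is close to a multiple of $a_1e^{-\eta}+\kappa e^{-2\eta}$. These odds are estimated with relative error $m_2^{-1/2}$. The map from $\theta$ to the odds can have a fold. Across a fold, first-order information comes only from individuals seen at least three times, and the error is of order $m_3^{-1/2}$. Its square is negligible against $m_2^{-1/2}$ exactly when $m_4\to\infty$. The next theorem shows that this obstruction occurs. Let $U_1,U_2$ be independent standard normal variables.

**Theorem 2.** *Let $Z$ be uniform on $\{-1,0,1\}$, in either count model. There is a constant $k>0$ with the following property. Suppose that $N_0\epsilon_*^3\to\infty$ and $N_0\epsilon_*^4\to\mu\in[0,\infty)$ for a sequence $\epsilon_*$. Then there are true values satisfying (C), with $\epsilon/\epsilon_*\to1$, $m_4\to\mu$ and $\delta\to\infty$, for which $\widehat N/N_0\to1$ in probability and the following hold.*

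*(a) If $\mu>0$ and $k_\mu=k/\sqrt\mu$, then*
$$R(N_0)\xrightarrow{d}\sup_{x\in\mathbb R}\{2U_1x-x^2+2k_\mu U_2x^2-k_\mu^2x^4\}.$$
*This law differs from $\chi_1^2$, except possibly at isolated values of $\mu$.*

*(b) If $\mu=0$, then $R(N_0)\xrightarrow{d}U_2^2+4(U_1-1)^+$. The EL ratio interval then undercovers asymptotically at every nominal level.*

Hence no condition of the form $m_4\ge\mu$ ensures the chi-square limit, even far from the boundary.

## 3 Extension to sparser data through a score statistic

The fit at the true $N$ remains regular when the unrestricted fit does not. This suggests using only fixed-$N$ fits, for which Liu et al. (2022) supply an EM algorithm. Let $\widetilde\theta_N$ maximize $\ell(N,\cdot)$. Let $\widehat I(\theta)$ be the sum over $i\le n$ of the Fisher information of the law of $Y$ given $X=x_i$ and $Y\ge1$. Define
$$
T(N)=\frac{H+\dot H^\top\widehat I^{-1}\dot L-(N-n)}{\{V+\dot H^\top\widehat I^{-1}\dot H\}^{1/2}}\bigg|_{\theta=\widetilde\theta_N}.
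$$

A score can vanish at remote stationary points, so we confine the confidence set with a preliminary estimate. Let $\bar\beta$ maximize $L_2$, let $\bar M=\sum_{y_i\ge2}1/G_2(\bar\beta^\top x_i)$, and let $n_3$ be the number of $y_i\ge3$. Put
$$
\mathcal S=\Big\{N>n:\ T(N)^2\le\chi_1^2(1-a),\ \ \big|\log\{(N-n)/\bar M\}\big|\le n_3^{-1/2}\log n_3\Big\}.
$$
Any convention may be used where these quantities are undefined.

**Theorem 3.** *Suppose that (C) holds.*

*(a) If $m_3\to\infty$, then $T(N_0)=\zeta_1+o_P(1)\xrightarrow{d}\mathrm N(0,1)$, for every sequence $w_0\in(0,1]$. If $m_4\to\infty$ and $\delta\to\infty$, then also $T(N_0)^2=R(N_0)+o_P(1)$.*

*(b) If $m_3\to\infty$, then $\operatorname{pr}(N_0\in\mathcal S)\to1-a$ and*
$$\sup_{N\in\mathcal S}|N/N_0-1|=O_P(m_3^{-1/2}\log m_3).$$

*(c) Let $w_0=1$ and $\gamma_0=0$, and let $N_0\to\infty$ with $m_3$ bounded. There is a second sequence of populations satisfying (C), of size $N'\sim N_0/4$, whose observed data have total variation distance from the first bounded away from one. No estimator is ratio-consistent for both.*

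In the regular case, part (a) implies that $T^2$ and $R$ have the same asymptotic power against contiguous alternatives.

## 4 Discussion

For uniform validity, the EL ratio needs $m_4\to\infty$, while consistent and calibrated inference needs only $m_3\to\infty$. Both thresholds are sharp over the class (C). Particular designs may need less.

Condition (C) imposes bounded covariates and $K\ge3$, which Liu et al. (2022) do not state. With $K=2$ and $\gamma_0=0$, abundance is not identified. Some tail restriction is also needed for the boundary law as stated: in the Poisson model with a normal covariate and a nonzero slope, the information for $w$ is infinite at $w_0=1$. We have not treated unbounded covariates or one-inflated zero-truncated models, and we have not studied finite-sample performance numerically.

## Supporting Information

### S.1 Proof of Proposition 1

Let $M>0$ and $e^s\max_iq_i<1$. The numbers $e^s\alpha$ and $p_i(1-e^sq_i)$, $i\le n$, sum to one. By Gibbs' inequality,
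$$M\log(e^s\alpha)+\sum_i\log\{p_i(1-e^sq_i)\}\le M\log M-N\log N .$$
Equality holds when $s$ solves $\sum_i(1-e^sq_i)^{-1}=N$ and $p_i=\{N(1-e^sq_i)\}^{-1}$. In that case $\alpha=Me^{-s}/N$. The formula now follows from
$$1-e^sq_i=(1-q_i)\{1-(e^s-1)r_i\},\qquad \log\binom Nn+M\log M-N\log N=B(M)-n-\log n!.$$
The case $M=0$ is direct. The function maximized in $J$ is concave, vanishes at $s=0$, and has slope $M-H$ there. This gives the last assertion. ∎

Standard digamma bounds show that $\omega$ is concave, with $0<\omega'(x)<\log(1+1/x)$ and $\omega(0)=0$. Hence $\omega(x)\le1+\log(1+x)$ and
$$
-1/M<B'(M)<0,\qquad B(M)-B(M')\le\min\{\omega(M'),\omega(n)\}\quad(M,M'\ge0).\tag{1}
$$

### S.2 Notation and preliminary lemmas

Except in the proof of Theorem 3(c), assume (C) and $m_3\to\infty$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $C_0,p,K$ and the index $A$ below. "Whp" means with probability tending to one.

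Put
$$\bar\kappa=\kappa_0+\epsilon,\qquad \bar\pi=\epsilon^2/\bar\kappa\le C_0,\qquad \tau^2=(\varphi-1)/(N_0\alpha_0^2).$$
At the true value, uniformly in $x$, we have $q\asymp w_0$, $r\asymp1/\bar\kappa$, $\pi\asymp\bar\pi$ and $1-\pi\asymp1$. The following orders therefore hold whp:

- $M_0\asymp m_0$;
- $n$ and the number of $y_i=1$ are of order $m_0\bar\kappa=m_2/\bar\pi$;
- the number of $y_i=2$ and the number $n'$ of $y_i\ge2$ are of order $m_2$.

Also $\tau^{-2}\asymp\min(m_0,m_0\bar\kappa)\ge cm_2$.

From now on, dots denote derivatives in
$$u=(\beta-\beta_0,\ u_\kappa),\qquad u_\kappa=(\kappa-\kappa_0)/\bar\kappa .$$
This rescaling does not change $\sigma,\delta,\nu,\zeta_1,\zeta_2$ or $T$. Normalize $L,L_1,L_2$ to vanish at $\theta_0$. Define
$$
I=\operatorname{Var}\dot L(\theta_0),\qquad \|u\|_I^2=u^\top Iu,\qquad \mathcal K(u)=-\mathbb EL(\theta),\qquad Q(u)=\log\frac{\mathbb EH(\theta)}{N_0\alpha_0},
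$$
$$
g_*=\dot Q(0)=g/\alpha_0,\qquad \xi_0=\frac{H(\theta_0)-M_0}{\sqrt{N_0(\varphi-1)}},\qquad \xi=I^{-1/2}\dot L(\theta_0),\qquad \Delta=\log\frac M{H(\theta)} .
$$
We use two families of parameter sets:
$$
\mathcal U_A=\{\|\beta-\beta_0\|\le A,\ A^{-1}\le(\kappa+\epsilon)/\bar\kappa\le A\},
$$
$$
\Theta_A=\{\|\gamma\|\le A,\ b\le A,\ A^{-1}\le\bar\pi(e^{-b}+\kappa e^{-2b})\le A\}.
$$
Each $\mathcal U_A$ is convex and compact and lies in some $\Theta_{A'}$. Conversely, $\Theta_A\cap\{|b-b_0|\le A\}$ lies in some $\mathcal U_{A'}$. On $\Theta_A$ we have $\pi\asymp\bar\pi$, and so whp
$$r_i\asymp\bar r:=\bar\pi e^{-2b},\qquad H\asymp n\bar r\asymp m_0e^{-2(b-b_0)}.\tag{2}$$

An individual contributes $0$, $\log(1-\pi)$ or $\log a_y+y\eta+\log r$ to the unnormalized $L$, according as $y=0$, $y=1$ or $y\ge2$. On $\mathcal U_A$, the derivatives of $\log\rho$ and $\log r$ of orders one to four are bounded. The derivatives of the contribution are therefore bounded by
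$$\bar l(y)=C\{\bar\pi1(y=1)+y1(y\ge2)\},\qquad\text{and}\qquad N_0\mathbb E\,\bar l(Y)^j\le Cm_2\quad(1\le j\le4).$$

We use one maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose that $t$ ranges over a bounded set of fixed dimension, $|\phi_t|\le\bar\phi$, and $|\phi_t-\phi_{t'}|\le\bar\phi\|t-t'\|$. Then
$$\mathbb E\sup_t\Big|\sum_{i\le N_0}\{\phi_t(X_i,Y_i)-\mathbb E\phi_t\}\Big|\le C(N_0\mathbb E\bar\phi^2)^{1/2}.\tag{3}$$

**Lemma 1.** *The following hold, uniformly on $\mathcal U_A$.*

*(a) $L=u^\top\dot L(\theta_0)-\mathcal K(u)+O_P(m_2^{1/2})\|u\|^2$, and $\dot L(\theta)=\dot L(\theta_0)-Iu+O_P(m_2^{1/2}\|u\|+m_2\|u\|^2)$.*

*(b) $|\mathcal K(u)-\|u\|_I^2/2|\le Cm_2^{1/2}\|u\|^2\|u\|_I+Cm_2\|u\|^4$.*

*(c) $\mathcal K(u)\ge cm_3\|u\|^2$, and the eigenvalues of $I$ lie in $[cm_3,Cm_2]$.*

*(d) With $d=\log(\rho/\rho_0)$, we have $\mathcal K(u)\ge cm_2\mathbb Ed^2$ and $\|u\|^2\le C\{\mathbb Ed^2+Q(u)^2\}$.*

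*(e) $\Xi=(\xi_0,\xi)\xrightarrow{d}\mathrm N(0,\mathrm{Id})$.*

*Proof.* By (3), $\sup\|\ddot L-\mathbb E\ddot L\|=O_P(m_2^{1/2})$. The third and fourth derivatives of $\mathbb EL$ are $O(m_2)$. Taylor's formula gives (a).

For (b), let $l',l'',l'''$ be the derivatives at 0, in direction $u$, of one individual's contribution. Bartlett's identity gives $\mathbb El'''=-\mathbb E\{l'(3l''+l'^2)\}$. By the Cauchy–Schwarz inequality, $N_0|\mathbb El'''|\le C\|u\|_Im_2^{1/2}\|u\|^2$. Expanding $\mathcal K$ to fourth order proves (b).

For (c) and (d), note that $\mathcal K=-\mathbb EL_1-\mathbb EL_2$ is a sum of two Kullback–Leibler divergences. On $\mathcal U_A$, we have $\pi(1-\pi)\asymp\bar\pi$. Since $a_3>0$, we also have $\operatorname{Var}_f(Y\mid Y\ge2)\asymp\epsilon$. Hence
$$-\mathbb EL_1\ge cm_2\mathbb Ed^2,\qquad -\mathbb EL_2\ge cm_3\|\beta-\beta_0\|^2 .$$
The derivative $-\partial_\eta\log\rho$ equals $\mathbb E_f(Y\mid Y\ge2)$ minus a weighted average of 1 and $\mathbb E_fY$. It is at least $\operatorname{pr}_f(Y\le1)\ge c$. Also $\partial_{u_\kappa}\log\rho\asymp1$. By the mean value theorem,
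$$d=-\psi_1(X)(\beta-\beta_0)^\top X+\psi_2(X)u_\kappa,\qquad \psi_1,\psi_2\asymp1 .\tag{4}$$
Thus $u_\kappa^2\le C(\mathbb Ed^2+\|\beta-\beta_0\|^2)$, which proves the bound on $\mathcal K$ in (c). Letting $u\to0$ bounds $I$ from below, because one of $\pm u$ is always a feasible direction. The upper bound follows from the envelope $\bar l$.

Next, $r=\pi/G_2$, $|\log(\pi/\pi_0)|\le|d|$ and $\partial_\eta\log G_2\asymp1$. Eliminating $(\beta-\beta_0)^\top X$ by (4) gives
$$r/r_0-1=-\psi_3(X)u_\kappa+O(|d|),\qquad\psi_3\asymp1 .$$
Since $e^Q-1=\mathbb E\{q_0(r/r_0-1)\}/\alpha_0$ and $q_0/\alpha_0\asymp1$, we obtain $|u_\kappa|\le C(|Q|+\mathbb E|d|)$. Then (4) and $\mathbb EXX^\top\succeq c\,\mathrm{Id}$ bound $\beta-\beta_0$. This proves (d).

For (e), the conditional score has mean zero given $X$ and $1(Y\ge1)$, so $\Xi$ has identity covariance. The summands of $\xi_0$ are $O(\tau)$. Those of $\xi$ are at most $CYm_3^{-1/2}$, and $N_0\mathbb E\{Y^31(Y\ge3)\}\le Cm_3$. Lindeberg's condition follows. ∎

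We also need the path
$$\theta_t=(b+t,\gamma,\kappa e^t),\qquad\text{along which}\qquad \partial_t\log r\le-1 .\tag{5}$$
The inequality holds because each term of $1/r=\sum_{y\ge1}a_ye^{y\eta}+\kappa\sum_{y\ge0}a_ye^{y\eta}$ is multiplied by $e^{jt}$ for some $j\ge1$. It gives $g_*^\top(1,0,\kappa_0/\bar\kappa)\le-1$, so $\|g_*\|\asymp1$. By Lemma 1(c),
$$\varsigma^2:=\tau^2+g_*^\top I^{-1}g_*=\frac{\sigma^2}{N_0\alpha_0^2}\qquad\text{satisfies}\qquad c/m_2\le\varsigma^2\le C/m_3 .\tag{6}$$

**Lemma 2.** *(a) Uniformly on $\mathcal U_A$,*
$$\log(H/M_0)=\tau\xi_0+Q(u)+O_P(\tau)\|u\|+o_P(\tau),$$
$$\dot H/M_0=g_*+O_P(\tau+\|u\|),\qquad V/M_0^2=\tau^2\{1+O_P(\tau+\|u\|)\}.$$

*(b) For $\theta\in\Theta_A$ and $M\ge0$, we have $J\ge c\min\{\max(M,H),n\}\min(\Delta^2,1)$.*

*(c) Uniformly over $\|u\|=o(1)$ and $|\Delta|=O(\tau)$, we have $2J=\Delta^2/\tau^2+o_P(1)$.*

*Proof.* By (3), $H/(N_0\alpha_0)$ and its gradient differ from their means by $O_P(\tau)$, uniformly. The same holds for $V(\theta_0)/\{N_0(\varphi-1)\}$, whose mean is one, and for $M_0/(N_0\alpha_0)$. Part (a) follows.

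Write $J=\sup_s\{Ms-\Lambda(s)\}$, so that $\Lambda(0)=0$ and $\Lambda'(0)=H$. For $|s|(1+\bar r)\le c$,
$$\Lambda''(s)=\sum_i\frac{e^sr_i(1+r_i)}{\{1-(e^s-1)r_i\}^2}=V\{1+O(|s|(1+\bar r))\},\qquad V\asymp H(1+\bar r).$$
Take $s=c'\operatorname{sign}(\Delta)\min(|\Delta|,1)/(1+\bar r)$ with $c'$ small. Since $|M-H|\ge\frac12\max(M,H)\min(|\Delta|,1)$, we get
$$J\ge c\max(M,H)\min(\Delta^2,1)/(1+\bar r).$$
Part (b) follows from $H\asymp n\bar r$. When $\Delta\to0$, the maximizing $s$ has $|s|(1+\bar r)=O(|\Delta|)$. Hence $2J=\{1+o(1)\}(M-H)^2/V$, and (a) gives (c). ∎

**Lemma 3.** *(a) For some constant $A$, whp every $\theta$ with $L(\theta)\ge-m_2$ lies in $\Theta_A$.*

*(b) $\sup_{\Theta_A}L_1=O_P(m_2^{1/2})$.*

*(c) Uniformly in $\beta$, with $t=\|\beta-\beta_0\|$, we have $L_2\le O_P(m_3^{1/2})t-cm_3t\min(t,1)$. In particular, $\sup L_2=O_P(1)$ and $\bar\beta-\beta_0=O_P(m_3^{-1/2})$.*

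*Proof.* (a) For all $\eta\in\mathbb R$ and $\kappa\ge0$,
$$\pi\asymp\widetilde\pi(\eta):=(1+\kappa+e^{-\eta}+\kappa e^{-2\eta})^{-1},\qquad a_2e^{2\eta}/G_2\le Ce^{-\eta^+}.$$
By Chebyshev's inequality, the unnormalized $L(\theta_0)$ is whp at least $n'\log\bar\pi-Cm_2$. Therefore
$$L(\theta)\le Cm_2+\sum_{y_i\ge2}\log\{\widetilde\pi(\eta_i)/\bar\pi\}-\sum_{y_i=2}\eta_i^+-c\sum_{y_i=1}\widetilde\pi(\eta_i).$$

Let $\bar\eta$ be the average of $\eta_i$ over $y_i\ge2$, and let $z_*=\mathbb E(Z\mid Y\ge2)$. The laws of $Z$ given $Y\ge2$, $Y=2$ and $Y=1$ have mutual densities of order one. For a unit vector $v$, the variable $v^\top(Z-z_*)$ is bounded. Under the first law it is centred with variance at least $c$. It therefore exceeds $c$ with probability at least $c$ under all three laws.

Apply the law of large numbers on a finite net of directions $v$. Whp, for every $\beta$, at least $cm_2$ individuals with $y_i=2$ and at least $cm_2/\bar\pi$ with $y_i=1$ have $\eta_i\ge\eta^*:=\bar\eta+c\|\gamma\|$. Since $\widetilde\pi$ is increasing and log-concave, Jensen's inequality gives
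$$L(\theta)\le Cm_2+n'\log\{\widetilde\pi(\bar\eta)/\bar\pi\}-cm_2(\eta^*)^+-cm_2\widetilde\pi(\eta^*)/\bar\pi .$$
If $L\ge-m_2$, this forces $\eta^*\le C$ and $c\bar\pi\le\widetilde\pi(\bar\eta)\le\widetilde\pi(\eta^*)\le C\bar\pi$. On $(-\infty,C]$ we have $\partial_\eta\log\widetilde\pi\ge c$, so $\|\gamma\|\le C$. The other two conditions defining $\Theta_A$ follow.

(b) Put $(t_1,t_2,t_3)=(\bar\pi e^{-b},\bar\pi\kappa e^{-2b},e^b)$. Then
$$\bar\pi\rho=\frac{a_1t_1e^{-\gamma^\top z}+t_2e^{-2\gamma^\top z}G}{e^{-2\eta}G_2}.$$
Both $G$ and $e^{-2\eta}G_2$ are power series in $t_3e^{\gamma^\top z}$ with positive constant terms. So $\log(\bar\pi\rho)$ is bounded and Lipschitz in $(t_1,t_2,t_3,\gamma)$ on the compact convex set
$$t_1,t_2\ge0,\quad A^{-1}\le t_1+t_2\le A,\quad 0\le t_3\le e^A,\quad \|\gamma\|\le A .$$
Apply (3) with envelope $\bar l$, and use $\mathbb EL_1\le0$.

(c) The function $L_2$ is concave, and its gradient at $\beta_0$ has mean zero and variance $O(m_3)$. On $t\le1$ its Hessian is whp at most $-c\epsilon\sum_{y_i\ge2}x_ix_i^\top\preceq-cm_3\mathrm{Id}$. This proves the bound for $t\le1$, and concavity extends it along rays. ∎

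**Lemma 4.** *(a) Whp $\ell(N_0,\cdot)$ attains its supremum, and every maximizer has $\|u\|=O_P(m_2^{-1/2})$.*

*(b) Suppose that $\sup_{\Theta_A}L_1=o_P(m_3)$. Then whp $\ell$ attains its supremum. Uniformly over the set $\{\ell(N,\theta)\ge\ell(N_0,\theta_0)\}$, whp $\theta$ lies in a fixed $\mathcal U_{A'}$, and $L-J/2\ge-O_P(1)$.*

*Proof.* By Lemma 2, $J(M_0,\theta_0)=O_P(1)$.

(a) If $\ell(N_0,\theta)\ge\ell(N_0,\theta_0)$, then $L-J\ge-O_P(1)$. Lemma 3 gives $\theta\in\Theta_A$ and $J=O_P(m_2^{1/2})$. Lemma 2(b) then gives $\Delta=o_P(1)$. By (2), $b-b_0$ is bounded, so $\theta$ lies in a fixed compact set $\mathcal U_{A'}$ and a maximizer exists. Lemmas 1(a), 1(d), 2(a) and 2(b) now give
$$L-J\le O_P(1+m_2^{1/2}\|u\|)-\mathcal K(u)-cm_2Q(u)^2\le O_P(1+m_2^{1/2}\|u\|)-cm_2\|u\|^2 .$$
This proves (a).

(b) Since $m_0=m_2^3/m_3^2$, (1) gives $B(M)-B(M_0)\le\omega(M_0)=O_P(\log m_2)$. So the set in question has $\theta\in\Theta_A$ whp.

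On $\Theta_A$ we have $B(M)-B(H)\le J/2+C$. Indeed, for $M\ge H/e$ the left side is at most one by (1). For $M<H/e$ it is at most $1+\log\{1+\min(H,n)\}$, while $J\ge c\min(H,n)$. By (1) and (2), also $B(H)-B(M_0)\le C(1+\|\beta-\beta_0\|)$. Hence
$$0\le\ell(N,\theta)-\ell(N_0,\theta_0)\le L-J/2+C\|\beta-\beta_0\|+O_P(1).$$
Lemma 3(c) and the hypothesis on $L_1$ force $\|\beta-\beta_0\|\le1$ whp. Both assertions about the set follow. Since $J\to\infty$ as $M\to\infty$, uniformly on $\mathcal U_{A'}$, the supremum is attained. ∎

### S.3 Proof of Theorem 1

*Localization.* Since $m_2^{1/2}/m_3=m_4^{-1/2}\to0$, Lemma 3(b) shows that Lemma 4(b) applies. On $\mathcal U_{A'}$, Lemma 1(b) and (c) give
$$m_2^{1/2}\|u\|^2\le Cm_4^{-1/2}\mathcal K,\qquad \|u\|_I\le C(\mathcal K^{1/2}+m_2^{1/2}\|u\|^2).$$
By Lemma 1(a), $L\le O_P(1)\mathcal K^{1/2}-\{1-o_P(1)\}\mathcal K$. Thus $\mathcal K$, $\|u\|_I$ and $J$ are $O_P(1)$ at the unrestricted maximizer and at the maximizer for $N=N_0$. By Lemma 2(b), $\Delta=O_P(\tau)$ at both.

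*Quadratic approximation.* Parametrize $(M,\theta)$ by $v=(\xi_0+\Delta/\tau,\ I^{1/2}u)$. Define unit vectors
$$e_1=(\tau,\ I^{-1/2}g_*)/\varsigma,\qquad e_2=(0,\ I^{-1/2}e_\kappa)/\{(I^{-1})_{\kappa\kappa}\}^{1/2},$$
where $e_\kappa$ is the last coordinate vector. Then $\zeta_1=e_1^\top\Xi$, $\zeta_\kappa=e_2^\top\Xi$ and $\nu=e_1^\top e_2$. We have $|\nu|<1$ because $\tau>0$. Lemma 1(e) gives the limit of $(\zeta_1,\zeta_2)$. The constraint $\kappa\ge0$ becomes $v\in\mathcal H=\{e_2^\top v\ge-\delta\}$.

On bounded sets of $v$, we have $\|u\|^2=O(m_3^{-1})=o(m_2^{-1/2})$. Lemmas 1 and 2 and (1) give, uniformly there and up to a term free of $v$ in the first formula,
$$2\ell=-\|\Xi-v\|^2+o_P(1),\qquad \log(M/M_0)=\varsigma\,e_1^\top v+o_P(m_2^{-1/2}).\tag{7}$$
So the maximizer is the projection of $\Xi$ on $\mathcal H$, up to $o_P(1)$:
$$\widehat v=\Xi+(\zeta_\kappa+\delta)^-e_2+o_P(1).$$
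This proves (a). Part (b) follows from (6), (7) and $M_0/(N_0\alpha_0)\to1$ in probability.

*The restricted maximum.* Let $\mathcal H_0=\mathcal H\cap\{e_1^\top v=0\}$. Move $\theta$ along the path (5), adjusting $M$ to keep $\Delta$ fixed. This preserves $\kappa\ge0$. Near $u=0$, both $\log M$ and $\varsigma e_1^\top v$ decrease at rate at least $1/2$, while $v$ moves at speed $O(m_2^{1/2})$.

By (7), a step $t=o_P(m_2^{-1/2})$ therefore carries any bounded feasible point with $M=M_0$ into $\mathcal H_0$. A similar step carries any bounded point of $\mathcal H_0$ to one with $M=M_0$. In both cases $v$ changes by $o_P(1)$. Since $0\in\mathcal H_0$, the projection of $\Xi$ on $\mathcal H_0$ is $O_P(1)$. Consequently
$$R(N_0)=\operatorname{dist}^2(\Xi,\mathcal H_0)-\operatorname{dist}^2(\Xi,\mathcal H)+o_P(1).$$
Evaluating the two distances gives (c).

Finally, Lemma 1(c) gives
$$\delta^2\ge cm_3\kappa_0^2/\bar\kappa^2\ge c\min\{m_3,\ N_0\epsilon(1-w_0)^2\},$$
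which proves the last assertion. For Remark 1, stationarity in $M$ gives $\widehat s=B'(\widehat M)=O(1/\widehat M)$, and $\widehat\alpha=\widehat Me^{-\widehat s}/\widehat N$ by S.1. ∎

### S.4 Proof of Theorem 2

*Construction of a fold.* Regard $\rho$ as a function of $z\in\{-1,0,1\}$. Put $t=\kappa/(a_1e^b+\kappa)$ and
$$\lambda_1=\log\rho(0),\qquad \lambda_2=\log\frac{\rho(-1)}{\rho(1)},\qquad \lambda_3=\log\frac{\rho(-1)\rho(1)}{\rho(0)^2}.$$
The quantities $e^{-\lambda_1},\lambda_2,\lambda_3$ are analytic in $(e^b,\gamma,t)$ near $e^b=0$, for $0<t<1$. We have $e^{-\lambda_1}=e^b(1-t)(a_2/a_1)\{1+O(e^b)\}$. At $e^b=0$,
$$
\lambda_2=4\gamma-\log\frac{(1-t)e^\gamma+t}{(1-t)e^{-\gamma}+t}=2(1+t)\gamma+O(\gamma^3),
$$
$$
\lambda_3=\log\{1+2t(1-t)(\cosh\gamma-1)\}=t(1-t)\gamma^2+O(\gamma^4).
$$
By the inverse function theorem, $\lambda_3=\Psi(e^{-\lambda_1},\lambda_2,t)$ for an analytic $\Psi$ near $(0,0,1/3)$, and
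$$\Psi(0,\lambda_2,t)=\lambda_2^2\Big\{\frac{t(1-t)}{4(1+t)^2}+O(\lambda_2^2)\Big\}.$$
The leading term in braces has derivative $(1-3t)/\{4(1+t)^3\}$, and hence a nondegenerate maximum at $t=1/3$.

Fix a small $\lambda_2^0>0$ and let $\lambda_1^0\to\infty$. By the implicit function theorem, $\Psi_0(t)=\Psi(e^{-\lambda_1^0},\lambda_2^0,t)$ has a nondegenerate local maximum $t_*$. The point $t_*$ converges in $(0,1)$, and $\Psi_0''(t_*)\to-2k_3<0$.

Take the true value with coordinates $(\lambda_1^0,\lambda_2^0,t_0)$, where $t_0-t_*\to0$ is specified below. Choose $\lambda_1^0$ so that $\epsilon/\epsilon_*\to1$. Then $\kappa_0\asymp\epsilon$, so $m_3\to\infty$, $m_4\to\mu$ and $\delta\ge cm_3^{1/2}\to\infty$. The local change of coordinates between $u$ and $(\lambda_1,\lambda_2,t)$ has bounded derivatives in both directions. The vector $\partial\beta/\partial t$ has a nonzero limit, since $\partial b/\partial t=(1-t)^{-1}+o(1)$.

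*The unrestricted maximum.* The function $L_1$ is the log-likelihood of three binomial samples, whose log-odds are an invertible linear function of $\lambda=(\lambda_1,\lambda_2,\lambda_3)$. Each sample has information asymptotic to a positive multiple of $m_2$. Thus $\sup L_1=O_P(1)$, even over unrestricted $\lambda$, and Lemma 4(b) applies. By concavity of $L_1$ in $\lambda$, and by Lemmas 2(b) and 3(c), a maximizer has
$$\lambda-\lambda^0=O_P(m_2^{-1/2}),\qquad \beta-\beta_0=O_P(m_3^{-1/2}),\qquad \Delta=O_P(\tau).$$
By (4), $u$ and $t-t_0$ are also $O_P(m_3^{-1/2})$. Hence $\widehat N/N_0\to1$ in probability. Taking $M=H(\theta)$ shows that $\sup\ell=\sup L+B(M_0)+o_P(1)$, in the normalization of Proposition 1.

On these scales, $\beta-\beta_0=(\partial\beta/\partial t)(t-t_0)+o(m_3^{-1/2})$, because $m_3/m_2\to0$. The third derivatives of $L_2$ in $\beta$ are $O_P(m_3)$, and those of $L_1$ in $\lambda$ are $O_P(m_2)$. Taylor's formula gives
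$$2L_2=2\widehat U_1x-x^2+o_P(1),\qquad x=k_1m_3^{1/2}(t-t_0),$$
$$2L_1=\|\xi'\|^2-\|\xi'-m_2^{1/2}\Omega(\lambda-\lambda^0)\|^2+o_P(1).$$
Here $k_1>0$ and the nonsingular matrix $\Omega$ are constants. The scores of $L_1$ and $L_2$ are uncorrelated, and $(\widehat U_1,\xi')\xrightarrow{d}\mathrm N(0,\mathrm{Id}_4)$ as in Lemma 1(e).

Up to $o(m_2^{-1/2})$, the difference $\lambda_3-\lambda_3^0$ equals $\Psi_0(t)-\Psi_0(t_0)$ plus a fixed linear function of $(\lambda_1-\lambda_1^0,\lambda_2-\lambda_2^0)$. So $m_2^{1/2}\Omega(\lambda-\lambda^0)$ has a free component in a fixed plane $\mathcal P$. For a suitably oriented unit normal and a constant $k_2>0$, its normal component is $y+o(1)$, where
$$y=k_2m_2^{1/2}\{\Psi_0(t_0)-\Psi_0(t)\}.$$
Let $\Pi$ be the projection on $\mathcal P$, let $\widehat U_2$ be the normal component of $\xi'$, and let $\mathcal C$ be the curve traced by $(x,y)$. The curve contains the origin, and
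$$2\sup L=\|\Pi\xi'\|^2+\|\widehat U\|^2-\operatorname{dist}^2(\widehat U,\mathcal C)+o_P(1).$$

*The restricted maximum.* By Lemma 4(a), the restricted maximizer has $t-t_0=O_P(m_2^{-1/2})$. As $\Psi_0'(t_0)\to0$, both $x$ and $y$ are then $o_P(1)$. Thus
$$2\sup_\theta\{L-J(M_0,\theta)\}\le\|\Pi\xi'\|^2+o_P(1).$$
To see that this bound is attained, apply Lemma 1(d) along the $t$-axis. The derivative of $d$ at $t_0$ tends to zero, so $|\partial_tQ|\ge c$ there. Choose $(\lambda_1,\lambda_2)$ to fit $\Pi\xi'$. Lemma 2(a) and the intermediate value theorem then provide $t=t_0+O_P(m_2^{-1/2})$ with $H=M_0$, and hence $J=0$. Therefore
$$R(N_0)=\|\widehat U\|^2-\operatorname{dist}^2(\widehat U,\mathcal C)+o_P(1).$$

*The limits.* Put $k=k_2k_3/k_1^2$. For (a), take $t_0=t_*$. Then $\mathcal C$ converges locally to the parabola $y=k_\mu x^2$, which gives the stated limit.

Write that limit as $\mathcal R_j(U)$ with $j=k_\mu$. We have $0\le\mathcal R_j(U)\le\|U\|^2$ and $\mathcal R_j(U)=j^{-2}\mathcal R_1(jU)$. Consequently
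$$\mathbb E\mathcal R_j=\frac1{2\pi j^4}\int_{\mathbb R^2}\mathcal R_1(z)e^{-\|z\|^2/(2j^2)}\,dz$$
is real analytic in $j>0$, where $\pi$ here is the usual constant. As $j\to\infty$, the parabola tends to a half-line and $\mathbb E\mathcal R_j\to1/2$. So the mean equals one only at isolated values of $j$.

For (b), take $t_0=t_*+(k_1m_3^{1/2})^{-1}$. Uniformly for bounded $x$,
$$y=km_4^{-1/2}\{(x+1)^2-1+o(1)\}.$$
Since $m_4\to0$, bounded points of $\mathcal C$ accumulate only on the lines $x=0$ and $x=-2$. By the intermediate value theorem, every point of both lines is a limit. The limit of $R(N_0)$ is therefore $U_2^2+(-4U_1-4)^+$, which has the stated law. ∎

### S.5 Proof of Theorem 3

(a) Let $\widetilde u$ correspond to $\widetilde\theta=\widetilde\theta_{N_0}$. Lemma 4(a) gives $\|\widetilde u\|=O_P(m_2^{-1/2})$, so $\|\widetilde u\|_I=O_P(1)$.

The matrix $I^{-1/2}\widehat I(\theta_0)I^{-1/2}$ has mean $\mathrm{Id}$. It is a sum of independent positive semidefinite matrices, each of norm at most $C/m_3$. Its entries thus have variance $O(m_3^{-1})$, and it tends to $\mathrm{Id}$ in probability.

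Let $P_{iy}(\theta)=\operatorname{pr}_\theta(Y=y\mid X=x_i,Y\ge1)$. For a vector $v$, the quantity $\{v^\top\widehat I(\theta)v\}^{1/2}$ is the Euclidean norm of the array $2v^\top\partial_u\sqrt{P_{iy}}$. On $\mathcal U_A$, the second derivatives of $\sqrt{P_{iy}}$ are bounded by $C\sqrt{P_{iy}}\{\bar l(y)+\bar l(y)^2\}$. This array has norm at most $C(n\bar\pi)^{1/2}=O_P(m_2^{1/2})$. Hence, uniformly in $v$,
$$\big|\{v^\top\widehat I(\widetilde\theta)v\}^{1/2}-\{v^\top\widehat I(\theta_0)v\}^{1/2}\big|=O_P(1)\|v\|=O_P(m_3^{-1/2})\|v\|_I .$$
So $I^{-1/2}\widehat I(\widetilde\theta)I^{-1/2}\to\mathrm{Id}$ as well.

At $\widetilde\theta$, Lemmas 1(a), 1(c) and 2(a), together with (6), give
$$I^{-1/2}\dot L=\xi-I^{1/2}\widetilde u+o_P(1),\qquad I^{-1/2}\dot H/M_0=I^{-1/2}g_*+o_P(\varsigma),$$
$$H/M_0-1=\tau\xi_0+g_*^\top\widetilde u+o_P(\varsigma),\qquad V/M_0^2=\tau^2\{1+o_P(1)\}.$$
The terms $g_*^\top\widetilde u$ cancel in the numerator of $T(N_0)$. The numerator is therefore $M_0\varsigma\{\zeta_1+o_P(1)\}$, and the denominator is $M_0\varsigma\{1+o_P(1)\}$. Lemma 1(e) gives the normal limit, and Theorem 1(c) gives the equivalence with $R(N_0)$.

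(b) The sum $\sum_{y_i\ge2}1/G_2(\beta_0^\top x_i)$ has mean $N_0\alpha_0$ and relative standard deviation $O(m_2^{-1/2})$. The function $\log G_2$ is Lipschitz on $(-\infty,C]$. Lemma 3(c) therefore gives $\log(\bar M/M_0)=O_P(m_3^{-1/2})$. Since $n_3\asymp m_3$ whp, the second restriction in $\mathcal S$ holds at $N_0$ whp, and it bounds $|N/N_0-1|$ as claimed. Coverage follows from (a).

(c) Here $\epsilon\to0$. Give the second population the same covariate law, slope zero and capture rate $2\epsilon$. Choose its $\kappa'$ so that $\rho$ is unchanged, which requires $\kappa'\sim2a_1\epsilon$. The probabilities of being captured are then $P\sim a_1\epsilon$ and $P'\sim4a_1\epsilon$. Let $N'$ be the integer nearest to $N_0P/P'$.

A binomial law with success probability $P$ is within total variation distance $P$ of the Poisson law with the same mean (Barbour and Hall, 1984). The two means differ by $O(\epsilon)$. Hence the two sample sizes can be coupled to agree with probability $1-O(\epsilon)$.

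Given equal sample sizes, the covariates and the indicators $1(y_i\ge2)$ have the same law, and we couple them identically. Each recaptured individual has count two in both populations with probability at least $1-C\epsilon$. By Jensen's inequality, the two data sets coincide with probability at least
$$\mathbb E(1-C\epsilon)^{n'}-O(\epsilon)\ge e^{-C'm_3}-O(\epsilon).$$
This is bounded away from zero. ∎

## References

Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica* 84, 1249–1264.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* 95, 473–480.

Berchenko, Y. (2026). Nuisance structure and the detection boundary for population size: how profiling can change a rate, not only a constant. arXiv:2611.04453.

Böhning, D. and van der Heijden, P. G. M. (2019). The identity of the zero-truncated, one-inflated likelihood and the zero-one-truncated likelihood for general count densities with an application to drink-driving in Britain. *Annals of Applied Statistics* 13, 1198–1211.

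Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics* 25, 573–578.

Cox, G. F. (2024). A simple and adaptive confidence interval when nuisance parameters satisfy an inequality. arXiv:2409.09962.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics* 3, 1189–1242.

Ekvall, K. O. and Bottai, M. (2022). Confidence regions near singular information and boundary points with applications to mixed models. *Annals of Statistics* 50, 1806–1832.

Godwin, R. T. and Böhning, D. (2017). Estimation of the population size by using the one-inflated positive Poisson model. *Journal of the Royal Statistical Society, Series C* 66, 425–448.

Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. *Journal of Econometrics* 207, 285–306.

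Liu, Y., Li, P. and Liu, Y. (2023). Penalized empirical likelihood estimation and EM algorithms for closed-population capture–recapture models. Preprint version: arXiv:2208.05635.

Liu, Y., Li, P., Liu, Y. and Zhang, R. (2022). Semiparametric empirical likelihood inference for abundance from one-inflated capture–recapture data. *Biometrical Journal* 64. arXiv:2507.10388.

Liu, Y., Li, P. and Qin, J. (2017). Maximum empirical likelihood estimation for abundance in a closed population from capture–recapture data. *Biometrika* 104, 527–543.

Liu, Y., Liu, Y., Li, P. and Qin, J. (2018). Full likelihood inference for abundance from continuous time capture–recapture data. *Journal of the Royal Statistical Society, Series B* 80, 995–1014.

Liu, Y., Liu, Y., Li, P. and Zhang, R. (2024). Two-step semiparametric empirical likelihood inference from capture–recapture data with missing covariates. *TEST*. arXiv:2507.10404.

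Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander (ed.), *Probability and Statistics*, 213–234. Wiley.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75, 237–249.

Sanathanan, L. (1972). Estimating the size of a multinomial population. *Annals of Mathematical Statistics* 43, 142–152.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *Journal of the American Statistical Association* 82, 605–610.

Shedden, M. and Ekvall, K. O. (2026). Near-boundary asymptotics for profile score statistics. arXiv:2610.33912.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
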